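# The Exact Price of Black-box Off-policy Estimation in Deterministic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy estimation is often carried out without knowing which policy produced the data. Mousavi, Li, Liu and Zhou [1] proposed to weight the observed transitions by minimizing a maximum mean discrepancy (MMD), and suggested that ignoring the behavior policy might even be beneficial. We determine how far this approach can go when transitions and rewards are deterministic.

We assume that the value function lies in the unit ball of a reproducing kernel Hilbert space (RKHS), and that the target policy mixes geometrically in MMD with time constant $\tau$. We also assume that the Rényi divergences between the policies are at most the finite divergences $D_\alpha$ of a fixed pair of distinct distributions. Put
$$\kappa(p)=\inf_{q>p}\{q+\tau D_{q/(q-1)}\}.$$
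Take any bounded, continuous, nonconstant kernel on a path-connected separable metric space, applied to an arbitrary representation of the state-action pairs. The best worst-case error exponent of a black-box estimator is then exactly $1/\kappa(p)$, where $p\in[1,2]$ is determined by the eigenvalues of the kernel. The objective of [1], with one free weight per transition, attains this exponent, which can exceed $1/2$. If the behavior policy is known, the best exponent is exactly $1/\kappa(1)$. Hence not knowing it costs nothing in the exponent, for all pairs of policies, if and only if $p=1$.

## 1 Introduction

In many applications of reinforcement learning, the long-term reward of a target policy has to be estimated from logs whose behavior policy was never recorded. The *black-box* estimator of [1] is designed for this situation. It chooses weights under which the logged state-action pairs are nearly stationary for the target policy, and reports the weighted average reward.

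The analysis in [1] shows that the kernel loss vanishes only at the stationary distribution. It also bounds the excess loss by $O(n^{-1/2})$ for parametric weights and independent samples. Two questions remain:

- How small can the error in the *reward* be? Black-box importance sampling can beat the Monte Carlo rate [3], and [1] leaves open whether such gains extend to reinforcement learning.
- What is lost by not knowing the behavior policy, and how does the loss depend on the kernel?

We answer both questions for deterministic transitions and rewards. We assume a value function in the RKHS ball, geometric mixing in MMD, and bounded Rényi divergences. In such systems the two stationary distributions can be mutually singular, so there may be no density ratio to estimate. Our contributions are as follows:

- We show that minimizing the loss of [1] over the whole simplex gives error $n^{-1/\kappa(p)+o(1)}$. The data may be a single nonstationary trajectory from an unknown, history-dependent mechanism.
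- We prove, for each kernel in our setting, that no black-box estimator has a better exponent in the worst case over systems and representations. This holds even if the dynamics are known and the behavior policy is stationary.
- We show that with a known behavior policy the optimal exponent is $1/\kappa(1)$, whatever the kernel.

For example, if action probability ratios are at most $e^\zeta$, the sample size needed for accuracy $\varepsilon$ has exponent $p+\tau\zeta$ in $1/\varepsilon$ without the behavior policy, and $1+\tau\zeta$ with it.

We next review related work, then give the setting, the results and some examples. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta([n])$ for the probability simplex, $\mu(h)=\int h\,d\mu$, and $q'=q/(q-1)$. For $\alpha>1$, the Rényi divergence is $D_\alpha(\pi\|b)=\frac1{\alpha-1}\log\int(d\pi/db)^\alpha db$; it is infinite unless $\pi\ll b$. Constants $C$ may change from line to line and do not depend on $n$ or on the instance.

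## 2 Related works

Weighting by stationary density ratios [2, 4] avoids the exponential variance of trajectory weights. With noise and sufficient overlap between the stationary distributions, the efficient rate is $n^{-1/2}$ [5].

The closest minimax results assume a known behavior policy, mixing in total variation, and ratios at most $e^\zeta$. Hu and Wager [6] obtain the rate $n^{-1/(2+\tau\zeta)}$ under partial observability. For MDPs, Mehrabi and Wager [7] obtain the exponent $1/\max\{2,1+\tau\zeta\}$, given accurate estimates of the density ratio and value function; this matches a lower bound in [6]. We borrow from [6] the idea of reweighting only the last few actions, and our known-behavior lower bound is in the spirit of theirs. Those papers allow noise, which we do not. We allow unknown behavior and a weaker form of mixing.

For deterministic systems, Tang et al. [8] give black-box intervals whose width is controlled by the covering radius of the data. Chen, Qi and Wan [9] use MMD to handle singular distributions in policy learning. Li and Jiang [10] study one weight per sample, and discuss why unrestricted weights are problematic in minimax objectives when transitions are random. Fast kernel quadrature with positive weights and random nodes is studied in [11, 12].

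It has long been known that propensities can be valuable [13]. Lower bounds for unknown propensities in static problems [14, 15] use moment matching [16], as we do. The gap between our two exponents resembles the gap between deterministic and randomized integration [17]. To our knowledge, neither the black-box exponent for a given kernel nor the optimality of the objective of [1] was previously known.

Our upper bound uses sequential symmetrization [18], experts indexed by mistakes [19], and the determinant argument for the second-order Perceptron [20]. Our lower bound also uses restricted invertibility [21] and iterated rounding [22].

## 3 Problem Setting

**The kernel.** Let $\mathbf k$ be a continuous, nonconstant, positive semidefinite kernel on a path-connected separable metric space $\mathcal Z$, with $\mathbf k(z,z)\le1$. Let $\mathcal H$ be its RKHS and $\varphi(z)=\mathbf k(z,\cdot)$. For a probability measure $\mu$, let $\Sigma_\mu=\int\varphi\otimes\varphi\,d\mu$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Define
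$$\Lambda_j=\sup_\mu\lambda_j(\Sigma_\mu),\qquad p=\inf\{q\ge1:\Lambda_j=O(j^{-2/q})\}.$$
Since $\Lambda_j\le1/j$, we have $p\in[1,2]$. Call the kernel *regular* if $p=1$ or $\Lambda_j=j^{-2/p+o(1)}$. By standard eigenvalue estimates (see [23]), Gaussian and Matérn-$\nu$ kernels on $[0,1]^d$ are regular, with $p=1$ and $p=\max\{1,2d/(2\nu+d)\}$ respectively.

**The system.** An instance has standard Borel state and action spaces $\mathcal S,\mathcal A$, a transition map $F$, a reward function $R$, and a target policy $\pi$. It also has a known representation $\Phi:\mathcal S\times\mathcal A\to\mathcal Z$, such as the identity. These maps need only be measurable. For $x=(s,a)$, put
$$\phi(x)=\varphi(\Phi(x)),\qquad Pg(x)=\int g(F(x),a')\,\pi(da'|F(x)),\qquad \psi=\phi-P\phi .$$
Thus $\|\psi\|\le2$.

We observe $(x_t,r_t,s_{t+1})_{t\le n}$, where $x_t=(s_t,a_t)$, $r_t=R(x_t)$ and $s_{t+1}=F(x_t)$. The initial distribution is arbitrary. The action $a_t$ is drawn from a distribution $b_t$ that may depend on the whole history.

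Fix $c_0,\tau>0$. Fix also a reference pair of distributions $\pi_0\ne b_0$ such that $D_\alpha:=D_\alpha(\pi_0\|b_0)$ is finite for all $\alpha\in(1,\infty)$. We consider all instances satisfying the following assumptions.

- **(A1) Mixing.** $\|P^t\phi(x)-P^t\phi(\bar x)\|\le c_0e^{-t/\tau}$ for all $x,\bar x$ and $t\ge1$.
- **(A2) Value function.** $R=\rho+Q-PQ$, where $|\rho|\le1$ and $Q=f^*\circ\Phi$ with $\|f^*\|_{\mathcal H}\le1$.
- **(A3) Overlap.** $D_\alpha(\pi(\cdot|s_t)\|b_t)\le D_\alpha$ for every history and every $\alpha\in(1,\infty)$.

By telescoping, $\rho$ is the average reward of $\pi$ from every initial state.

Let $\mathfrak R_n^{\rm bb}=\inf_{\hat\rho}\sup\mathbb E|\hat\rho-\rho|$, where the supremum is over these instances and the estimator receives the data, $\pi$ and $\Phi$. Let $\mathfrak R_n^{\rm kn}$ be the same risk when it also receives the behavior mechanism.

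## 4 Black-box estimation

### 4.1 Black-box estimator with free weights

The empirical MMD of [1] compares the weighted sample with its image after one step of $\pi$. In our notation it equals $\|\sum_tw_t\psi(x_t)\|$. We minimize it without a parametric model for the weights:
$$\hat w\in\arg\min_{w\in\Delta([n])}\Big\|\sum_tw_t\psi(x_t)\Big\|,\qquad \hat\rho=\sum_t\hat w_tr_t. \tag{1}$$
This is a convex quadratic program. It uses none of $\tau$, $c_0$, $p$ or $D_\alpha$.

Let $\delta_n$ be the minimum in (1). Assumption (A2) says that $r_t=\rho+\langle f^*,\psi(x_t)\rangle$. This gives a sample version of a familiar bound [2, 4]:
$$|\hat\rho-\rho|\le\delta_n. \tag{2}$$
Determinism is used here: it makes $\psi(x_t)$ computable from the observed transition.

### 4.2 Theoretical Analysis

All results below are under the assumptions of Section 3. For $p_0\in[1,2]$, let
$$\kappa(p_0)=\inf_{q>p_0}\{q+\tau D_{q'}\}.$$

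**Convergence.** The first result bounds the loss itself, and hence the error.

**Theorem 4.1.** *For every $q>p$ and $n\ge2$, the estimator (1) satisfies*
$$\mathbb E|\hat\rho-\rho|\le\mathbb E\delta_n\le C\Big(\frac{\log^3n}{n}\Big)^{1/(q+\tau D_{q'})}.$$

**Lower bound.** Our main result shows that this exponent cannot be improved for any of the kernels above.

**Theorem 4.2.** *Let $0<\kappa_0<\kappa(p)$. Then $\mathfrak R^{\rm bb}_n\ge n^{-1/\kappa_0}$ for infinitely many $n$, and for all large $n$ if the kernel is regular. This remains true if the MDP is finite, $F$ is revealed, and the data come from one stationary Markov policy started in its stationary distribution.*

The hard MDPs and their representations depend on $n$. Their rewards take both signs on many rarely reached points, with one sign in the majority. The behavior policy slightly favors the minority sign, so the two signs look balanced in the log.

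**Known behavior.** An estimator that knows the behavior policy can undo this imbalance.

**Theorem 4.3.** *$\mathfrak R_n^{\rm kn}=n^{-1/\kappa(1)+o(1)}$.*

Together, the three theorems give
$$\limsup_{n\to\infty}\frac{\log\mathfrak R^{\rm bb}_n}{\log n}=-\frac1{\kappa(p)},\qquad \lim_{n\to\infty}\frac{\log\mathfrak R^{\rm kn}_n}{\log n}=-\frac1{\kappa(1)},$$
and the first is a limit for regular kernels. Black-box estimation is therefore polynomially faster than $n^{-1/2}$ exactly when $\kappa(p)<2$. It loses nothing in the exponent exactly when $\kappa(p)=\kappa(1)$.

## 5 Examples

### 5.1 Toy Example

Let $s'=(s+a)/2$ with $s\in[0,1]$ and $a\in\{0,1\}$. The target and behavior policies toss coins with different biases in $(0,1)$. Under either stationary distribution the binary digits of $s$ are independent coin tosses, so the two distributions are mutually singular. The chain also fails to mix in total variation, since its law at any finite time from a fixed start has finite support.

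However, two runs with the same actions approach each other at rate $2^{-t}$. So (A1) holds for the Gaussian kernel with $\tau=1/\log2$, and Theorem 4.1 gives a polynomial rate for every reward satisfying (A2).

### 5.2 Common Policy Pairs

**Bounded ratios.** For $\zeta>0$, take $\pi_0=(1,0)$ and $b_0=(e^{-\zeta},1-e^{-\zeta})$. Then (A3) says that $\pi\le e^\zeta b_t$, and $\kappa(p)=p+\tau\zeta$. The gap $\kappa(p)-\kappa(1)=p-1$ persists however small $\zeta$ is. Thus the two exponents agree for all reference pairs if and only if $p=1$. For Matérn kernels this means $\nu\ge d/2$.

**Gaussian policies.** For two Gaussians with a common covariance, $D_\alpha=\alpha\,\mathrm{KL}$. With $z=\tau\,\mathrm{KL}$,
$$\kappa(p)=\begin{cases}(1+\sqrt z)^2,&p\le1+\sqrt z,\\ p+zp/(p-1),&p>1+\sqrt z.\end{cases}$$
Knowing the behavior policy improves the exponent exactly when $z<(p-1)^2$. Once $z\ge1$, it improves the exponent for no kernel.

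**Mixture policies.** The control experiments of [1] mix a trained policy with a random one, using coefficients $0.9$ and $0.7$. With two actions, a deterministic trained policy and uniform exploration, this gives $\pi_0=(0.95,0.05)$ and $b_0=(0.85,0.15)$. Here
$$D_{q'}\ge\log\tfrac{19}{17}-(q-1)\log\tfrac{20}{19},$$
with equality in the limit $q\downarrow1$. Hence $\kappa(1)=1+\tau\log\frac{19}{17}$ for $\tau\le19$. With a Gaussian kernel, the optimal exponent exceeds $1/2$ exactly when $\tau<1/\log\frac{19}{17}\approx8.99$. We do not claim that the benchmarks themselves satisfy our assumptions.

## 6 Conclusions

For deterministic systems satisfying (A1)–(A3), the objective of [1] with free weights has the best exponent of any black-box estimator. The cost of not knowing the behavior policy is $\kappa(p)-\kappa(1)$ in the sample-complexity exponent. Our bounds match in the exponent, not in lower-order factors. They do not cover random transitions, where (2) fails, and further smoothness of the dynamics might permit faster rates.

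## References

[1] A. Mousavi, L. Li, Q. Liu, D. Zhou. Black-box off-policy estimation for infinite-horizon reinforcement learning. ICLR, 2020.

[2] Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon. NeurIPS, 2018.

[3] Q. Liu, J. Lee. Black-box importance sampling. AISTATS, 2017.

[4] M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.

[5] N. Kallus, M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. Oper. Res., 2022.

[6] Y. Hu, S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Ann. Statist., 2023.

[7] M. Mehrabi, S. Wager. Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.

[8] Z. Tang, Y. Feng, N. Zhang, J. Peng, Q. Liu. Off-policy interval estimation with Lipschitz value iteration. NeurIPS, 2020.

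[9] X. Chen, Z. Qi, R. Wan. STEEL: Singularity-aware reinforcement learning. arXiv:2301.13152.

[10] X. Li, N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

[11] S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

[12] S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights. arXiv:2610.32699.

[13] J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Stat. Med., 1997.

[14] C. Ma, B. Zhu, J. Jiao, M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

[15] Z. Zeng, S. Balakrishnan, Y. Han, E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

[16] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

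[17] E. Novak. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[18] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Related Fields, 2015.

[19] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[20] N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order Perceptron algorithm. SIAM J. Comput., 2005.

[21] D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. Israel J. Math., 2012.

[22] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math., 1981.

[23] I. Steinwart, D. Hush, C. Scovel. Optimal rates for regularized least squares regression. COLT, 2009.

[24] T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. IEEE Trans. Inf. Theory, 2014.

[25] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.

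## A Proof of Theorem 4.1

Write $D=D_{q'}$ and fix $B\ge1$ with $\Lambda_j\le Bj^{-2/q}$ for all $j$. Since $\delta_n\le2$, we may assume that $n$ is large.

**Blocks.** For $2\le K\le n$, cut the trajectory into $N=\lfloor n/K\rfloor$ blocks of length $K$, with endpoints $y_i=x_{iK}$. Let $\mathbb E_i$ condition on the history before the first action of block $i$. Let $\mu_i$ be the conditional law of $y_i$, and $\nu_i$ the law it would have if the block followed $\pi$. Let $W_i$ be the product of the $K$ action likelihood ratios in the block.

The vector $P^{K-1}\psi(x)$ is an average of differences $P^{K-1}\phi(x)-P^{K-1}\phi(x')$. Therefore (A1), and (A3) applied $K$ times, give
$$\|\nu_i(\psi)\|\le c_0e^{-(K-1)/\tau},\qquad \mathbb E_iW_i^{q'}\le e^{K(q'-1)D}. \tag{3}$$
By Hölder's inequality, for every history,
$$\nu_i(h)\le\big(e^{KD}\mu_i(h^q)\big)^{1/q}\quad\text{for all measurable }h\ge0. \tag{4}$$

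**A separating function.** The vector $\sum_t\hat w_t\psi(x_t)$ is the point of least norm in the convex hull of the $\psi(x_t)$. Let $f$ be its direction, with $f=0$ if $\delta_n=0$. Then $g=\langle f,\psi\rangle$ satisfies $g(x_t)\ge\delta_n$ for all $t$.

Put $h=(\delta_n-g)_+\le4$. Since $\delta_n\le\nu_i(g)+\nu_i(h)$ for every $i$, (3), (4) and Jensen's inequality yield
$$\mathbb E\delta_n\le c_0e^{-(K-1)/\tau}+\Big(\frac{e^{KD}}N\,\mathbb E\sum_i\mu_i(h^q)\Big)^{1/q}. \tag{5}$$
We will show that the last expectation is at most $C\log^2n$.

**Symmetrization.** Generate each block by drawing two conditionally independent copies and retaining one according to a fair coin. The retained trajectory has the original law. Given that whole trajectory, the discarded endpoint $\tilde y_i$ has law $\mu_i$. Hence
$$\mathbb E\sum_i\mu_i(h^q)=\mathbb E\sum_ih(\tilde y_i)^q .$$

For $M\in[n]$, let $\eta=\eta_M=2\sqrt B M^{-1/q}$ and $V_M=\#\{i:h(\tilde y_i)>15\eta\}$. Order the $2N$ endpoints as they were drawn. A *code* consists of a list as in Lemma A.1 below and a threshold $\vartheta\in\eta\mathbb Z\cap[-8\eta,2]$. It *flags* the endpoints whose decoded value is below $\vartheta$. As $\eta\ge2/n$, there are at most $n^{CM}$ codes.

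For a fixed code, the flags in block $i$ are determined before its coin is tossed. If there is a flag, the retained endpoint is unflagged with probability at most $1/2$. Consequently
$$Z=2^{\#\{\text{blocks with a flag}\}}\,\mathbf 1\{\text{no retained endpoint is flagged}\}$$
is the final value of a nonnegative supermartingale starting at $1$, and $\mathbb EZ\le1$.

Now take the list that Lemma A.1 provides for $f$, and the threshold in $(\delta_n-8\eta,\delta_n-7\eta]$. This code flags no retained endpoint, and it flags every $\tilde y_i$ counted by $V_M$. Thus $2^{V_M}$ is at most the sum of $Z$ over all codes. Jensen's inequality gives $\mathbb EV_M\le CM\log n$.

**Summing over scales.** Let $M_*$ be the largest power of two at most $n$. Since $15\eta_1>4$ and $\eta_M^q=C/M$,
$$\mathbb E\sum_ih(\tilde y_i)^q\le N(15\eta_{M_*})^q+\sum_{M=1,2,4,\dots,M_*/2}(15\eta_M)^q\,\mathbb EV_{2M}\le C\log^2n .$$
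Finally, set $\varepsilon=(\log^3n/n)^{1/(q+\tau D)}$ and $K=1+\lceil\tau\log(1/\varepsilon)\rceil$. Both terms of (5) are then at most $C\varepsilon$. With (2), this proves the theorem. ∎

It remains to describe the lists. For a finite sequence of state-action pairs, a *list* is a set of fewer than $M$ positions, each with a label in $\eta\mathbb Z\cap[-2-\eta,2+\eta]$. The decoded value at a listed position is its label. At any other position, it is the ridge regression prediction from the earlier listed positions, with features $\psi$ and penalty $M\eta^2\|\cdot\|^2$. Decoding never uses later elements of the sequence.

**Lemma A.1.** *Let $\eta=\eta_M$. For every sequence and every $\|f\|\le1$, some list decodes to within $7\eta$ of $\langle f,\psi\rangle$ at every position.*

*Proof.* Round the true values to the nearest multiple of $\eta$. Scan the sequence, and list a position with its rounded value whenever the current prediction misses that value by more than $6\eta$. We need only show that fewer than $M$ positions are listed.

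Suppose $M$ positions are listed, with features $\psi_1,\dots,\psi_M$ and prediction residuals $e_1,\dots,e_M$. Put
$$A_t=M\eta^2I+\sum_{i<t}\psi_i\otimes\psi_i,\qquad u_t=\langle\psi_t,A_t^{-1}\psi_t\rangle.$$
Completing the square shows that adding point $t$ raises the minimum ridge objective by $e_t^2/(1+u_t)$. The final objective at $f$ is at most $2M\eta^2$. So the average of $1/(1+u_t)$ is below $1/18$, and the AM–GM inequality gives $\prod_t(1+u_t)>18^M$.

On the other hand, $\psi\otimes\psi\preceq2\phi\otimes\phi+2P(\phi\otimes\phi)$. Hence $S=M^{-1}\sum_t\psi_t\otimes\psi_t\preceq4\Sigma_\mu$ for some probability measure $\mu$, and $\lambda_j(S)\le\eta^2(M/j)^{2/q}$. Since $S$ has rank at most $M$,
$$\prod_t(1+u_t)=\det(I+S/\eta^2)\le\prod_{j\le M}2(M/j)^2\le(2e^2)^M<18^M,$$
a contradiction. ∎

## B The hard instances

Both lower bounds use a system that remembers its last $K$ actions. It pays a reward only when these form a pattern that is rare under the behavior policy.

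**Lemma B.1 (the pattern).** *Let $p_0\in[1,2]$ and $\kappa_0<\kappa(p_0)$. There are distributions $\pi_1,b_1$ on a finite alphabet $\mathcal U$, a number $\beta>0$, an integer $L$ and a set $T\subseteq\mathcal U^L$ such that $D_\alpha(\pi_1\|b_1)\le D_\alpha-\beta$ for all $\alpha>1$, and*
$$\pi_1^L(T)=e^{-uL/\tau},\qquad b_1^L(T)=e^{-vL/\tau},\qquad 0\le u<1,\qquad p_0(1-u)+v>\kappa_0 .$$

*Proof.* Let $Y=\log(d\pi_0/db_0)$ and $\chi(\theta)=\log\mathbb E_{\pi_0}e^{\theta Y}$. This function is finite and smooth on $(-1,\infty)$, and $\chi(\theta)=\theta D_{1+\theta}$ for $\theta>0$. The function $I(\theta)=\theta\chi'(\theta)-\chi(\theta)$ is continuous and nondecreasing on $[0,\infty)$, with $I(0)=0$.

For $q>p_0$, put $\theta=1/(q-1)$ and $T=\{\sum_{i\le L}Y_i\ge L\chi'(\theta)\}$. For now, define $u,v$ using $\pi_0,b_0$. Cramér's theorem gives $u\to\tau I(\theta)$ as $L\to\infty$, and a change of measure gives $v\ge u+\tau\chi'(\theta)$. Therefore
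$$\begin{aligned}\liminf_{L\to\infty}\{p_0(1-u)+v\}&\ge1+(p_0-1)(1-\tau I(\theta))+\tau\chi'(\theta)\\&=q+\tau D_{q'}-(q-p_0)(1-\tau I(\theta)).\end{aligned}$$
Decrease $q$ from infinity until $q$ reaches $p_0$ or $\tau I(\theta)$ reaches $1$. Just before this happens, $\tau I(\theta)<1$ and the subtracted term is arbitrarily small. As $q+\tau D_{q'}\ge\kappa(p_0)$, both strict inequalities of the lemma hold for large $L$.

Approximate $T$, in the measure $\pi_0^L+b_0^L$, by a union of products of cells of a finite partition. The strict inequalities survive. Let $\mathcal U$ be the set of cells, with induced distributions $\pi_1,\bar b$. They also survive on taking $b_1=(1-\delta)\bar b+\delta\pi_1$ with $\delta>0$ small.

Rényi divergence obeys data processing, is convex in its second argument, and is nondecreasing in its order [24]. Hence
$$D_\alpha(\pi_1\|b_1)\le(1-\delta)D_\alpha\le D_\alpha-\delta\,\mathrm{KL}(\pi_0\|b_0),$$
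and $\mathrm{KL}(\pi_0\|b_0)>0$. ∎

**The system.** Let $K=JL$, $\mathcal S=\mathcal U^K$ and $\mathcal A=\mathcal U\times[m]$. An action is a letter $a$ and an index $\xi$. The state consists of the last $K$ letters: $s_t=(a_{t-K},\dots,a_{t-1})$.

The target policy draws $a\sim\pi_1$ and an independent uniform $\xi$. Every behavior policy below draws $a\sim b_1$, independently of $\xi$, and starts from its stationary state distribution $b_1^K$. The *goal set* $\mathcal G=T^J$ has stationary probability $\omega=e^{-uK/\tau}$ under the target and $e^{-vK/\tau}$ under the behavior policy.

For $\eta\in(0,1]$ and $\sigma\in\{\pm1\}^m$ with average $\bar\sigma$, set
$$R(s,a,\xi)=\eta\sigma_\xi\mathbf 1\{s\in\mathcal G\},\qquad G(x)=\sum_{t=1}^K\Pr\nolimits_\pi(s_t\in\mathcal G\mid x_0=x).$$
We have $G-PG=\mathbf 1\{F(x)\in\mathcal G\}-\omega$ and $PR=\eta\bar\sigma\mathbf 1\{F(x)\in\mathcal G\}$. Thus $R=\rho+Q-PQ$ with
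$$Q=R+\eta\bar\sigma G,\qquad \rho=\eta\bar\sigma\omega,\qquad |Q|\le\eta(K+1). \tag{6}$$

Call $c(x)=(\mathbf 1\{s\in\mathcal G\},G(x))$ the *type* of $x$. It does not depend on $\xi$, and $Q$ is a function of $(c(x),\xi)$. We use representations of the form $\Phi(x)=z_{c(x),\xi}$. Let $\Delta$ be the largest distance between the means $m^{-1}\sum_\xi\varphi(z_{c,\xi})$ of two types.

**Lemma B.2 (mixing).** *There are at most $2(J+1)^L|\mathcal U|^L$ types. If $u\le1$ and $C_L=Le^{2L/\tau}$, then (A1) holds whenever*
$$C_L\Delta\le c_0e^{-(1-u)K/\tau}. \tag{7}$$

*Proof.* For $1\le t\le K$, the part of $s_t$ determined by $x_0$ consists of some complete words of length $L$, followed by $e<L$ letters. Its term in $G$ is zero unless all these words lie in $T$. Otherwise it depends only on $t$ and those $e$ letters.

Hence $G$ is determined by the last $L$ letters of $(a_{1-K},\dots,a_0)$ together with one count for each $e<L$: the number of consecutive words in $T$ immediately preceding the last $e$ letters. Each count is at most $J$, which proves the first claim.

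Next, run the target from $x_0$ and $\bar x_0$ with the same actions at times $1,2,\dots$. The type at time $t$ is determined by the probabilities $\Pr(s_{t'}\in\mathcal G\mid x_t)$ for $t\le t'\le t+K$. For $t'>K$ these agree in the two runs.

For $t\le t'\le K$, the state $s_{t'}$ contains $a_1,\dots,a_{t-1}$. At least $t/L-2$ of its $J$ words lie within these letters, and both probabilities vanish unless all such words are in $T$. This event depends on $t'$ only modulo $L$. The types therefore agree for $t>K$, and for $t\le K$ they differ with probability at most
$$L\,\pi_1^L(T)^{t/L-2}\le C_Le^{-ut/\tau}.$$
For $t\ge1$, the index $\xi_t$ is uniform and independent of the types. So the left side of (A1) is at most $C_L\Delta e^{-ut/\tau}\mathbf 1\{t\le K\}$, which (7) bounds by $c_0e^{-t/\tau}$. ∎

## C Proof of Theorem 4.2

If $p=1$, the theorem follows from the lower bound in Appendix D. Assume $p>1$, and apply Lemma B.1 with $p_0=p$.

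**Choosing the representation.** Fix a large integer $k$ such that $\epsilon=1/k$ satisfies $\epsilon<\min\{1/p,1-1/p\}$. By the definition of $p$,
$$\Lambda_j>j^{-2/p-2\epsilon}$$
for infinitely many $j$, and for all large $j$ if the kernel is regular. We let $j\to\infty$ through these values.

Let $K$ be the largest multiple of $L$ with $e^{(1-u)K/\tau}\le j^{1/p-\epsilon}$. Then $K=\Theta(\log j)$, so the number of types is polylogarithmic in $j$. Round this number up to a power of two $N_0$.

Apply Lemma C.1 below with $1/q=1/p-\epsilon/2$ and $\ell=j^{-1/p-\epsilon}$, and assign one group to each type. This gives $m=j^{1-o(1)}$ and $\Delta\le j^{-1/p+\epsilon/2+o(1)}$. Thus (7), and hence (A1), holds for large $j$. With $\eta=\ell/(K+1)$, equation (6) and the interpolation property give (A2) for every $\sigma$. The maps $F,\Phi,\pi$ do not depend on $\sigma$.

**Two priors.** Let $\iota=\min\{\beta,1\}$. For $\theta\in[1,1+\iota]^m$, the behavior policy chooses $\xi$ with probability proportional to $\theta_\xi$ in goal states, and uniformly elsewhere. This adds at most $\log(1+\iota)\le\beta$ to each Rényi divergence, so (A3) holds.

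Under the prior $\Pi_\pm$, the pairs $(\theta_\xi,\sigma_\xi)$ are independent. For $i=0,\dots,k$, each equals
$$\big(1+\iota i/k,\ \pm(-1)^i\big)\quad\text{with probability proportional to}\quad\binom ki\Big/(1+\iota i/k).$$
A $k$th finite difference annihilates polynomials of degree below $k$. Therefore
$$\mathbb E_\pm[\sigma_\xi\theta_\xi^d]=0\qquad(1\le d\le k). \tag{8}$$
In contrast, $\mathbb E_\pm\sigma_\xi=\pm\varsigma$ for a constant $\varsigma>0$ independent of $j$, because
$$\sum_i\frac{(-1)^i\binom ki}{1+\iota i/k}=\int_0^\infty e^{-t}(1-e^{-\iota t/k})^k\,dt>0 .$$
By (6) and the law of large numbers, $\pm\rho\ge\varsigma\eta\omega/2$ with probability $1-o(1)$ under $\Pi_\pm$.

**The priors are hard to distinguish.** Put $\gamma=m^{-\epsilon}$. Consider an auxiliary experiment that reveals independent counts $N_\xi\sim\mathrm{Poisson}(\gamma\theta_\xi)$, and reveals $\sigma_\xi$ when $N_\xi>0$. For one index, the total variation distance between its laws under the two priors is
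$$\sum_{l\ge1}\Big|\mathbb E_+\Big[\sigma_\xi e^{-\gamma\theta_\xi}\frac{(\gamma\theta_\xi)^l}{l!}\Big]\Big|\le\sum_{d>k}\frac{(4\gamma)^d}{d!}\le(4\gamma)^{k+1}.$$
Here we expanded the exponential and used (8), $\theta_\xi\le2$ and $4\gamma\le1$. For all $m$ indices together, the distance is at most $m(4\gamma)^{k+1}=4^{k+1}\gamma=o(1)$.

Let $n\le n_j:=\lfloor\gamma m\,e^{vK/\tau}/20\rfloor$. By Markov's inequality, the trajectory visits $\mathcal G$ more than $\gamma m/2$ times with probability at most $1/10$. The law of the data depends on $(\theta,\sigma)$ only through the independent draws of $(\xi,\sigma_\xi)$ made at those visits.

Listing the Poisson observations in random order produces such independent draws. Their number is Poisson with mean at least $\gamma m$, so it exceeds $\gamma m/2$ with probability $1-o(1)$. The auxiliary experiment can therefore simulate the data, without knowledge of $(\theta,\sigma)$, to within total variation $1/10+o(1)$.

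It follows that the two mixture laws of the data are within $1/5+o(1)$ of each other. Any estimator then misses the sign of the prior with average probability at least $2/5-o(1)$. For large $j$,
$$\mathfrak R^{\rm bb}_n\ge\varsigma\eta\omega/6\qquad\text{for all }n\le n_j .$$

**The exponent.** Since $K/\tau=\frac{1/p-\epsilon}{1-u}\log j+O(1)$,
$$\frac{\log n_j}{\log(1/(\eta\omega))}\longrightarrow\frac{(1-\epsilon)(1-u)+v(1/p-\epsilon)}{(1/p+\epsilon)(1-u)+u(1/p-\epsilon)} .$$
As $\epsilon\to0$, the right side tends to $p(1-u)+v>\kappa_0$. Taking $k$ large proves the bound at $n=n_j$ for all large admissible $j$. For a regular kernel, all large $j$ are admissible and $\log n_{j+1}/\log n_j\to1$. Taking the least $j$ with $n_j\ge n$ then proves it for all large $n$. ∎

The construction needed groups of points with nearly equal kernel means, on which function values can nevertheless be prescribed freely.

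**Lemma C.1.** *Let $q>p$, $\Lambda_j>\ell^2$, and let $N_0\le j/8$ be a power of two. There are $N_0$ disjoint groups of $m$ points in $\mathcal Z$, with $j/(8N_0)\le m\le j$, such that:*

1. *every assignment of values in $[-\ell,\ell]$ to these points is interpolated by a function of RKHS norm at most $1$;*
2. *the means of $\varphi$ over any two groups are within $Cm^{-1/q}$, where $C$ depends only on $q$ and the kernel.*

*Proof.* We use the following case of restricted invertibility [21, Theorem 2]. If $v_1,\dots,v_N\in\mathbb R^j$ and $\sum_iv_iv_i^\top=I$, then some $\lfloor j/4\rfloor$ of these vectors have Gram matrix at least $\frac j{4N}I$.

Empirical covariance operators converge in norm to $\Sigma_\mu$. So there are points $z_1,\dots,z_N$ whose empirical covariance $\Sigma$ has $\lambda_j(\Sigma)>\ell^2$. Let $\Pi$ project onto its first $j$ eigenvectors. Apply restricted invertibility in this subspace to $v_i=(N\Sigma)^{-1/2}\Pi\varphi(z_i)$. For coefficients $y$ supported on the selected points,
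$$\Big\|\sum_iy_i\varphi(z_i)\Big\|^2\ge N\ell^2\Big\|\sum_iy_iv_i\Big\|^2\ge\frac{j\ell^2}4\|y\|_2^2 .$$
Keep $m_0$ selected points, where $m_0$ is the largest power of two at most $j/4$. Their Gram matrix $\Gamma$ is at least $(j\ell^2/4)I$. The least-norm interpolant of $y\in[-\ell,\ell]^{m_0}$ has squared norm $y^\top\Gamma^{-1}y\le1$. This proves the first property.

For the second, we show that any $2M$ points can be split into equal halves whose feature sums differ by at most $CM^{1-1/q}$. Pair the points, and let $d_1,\dots,d_M$ be the feature differences within pairs. It suffices to find signs $y_i$ with $\|\sum_iy_id_i\|\le CM^{1-1/q}$.

Start from $y=0$. Suppose that $l$ coordinates still lie in $(-1,1)$. The $i$th eigenvalue of the Gram matrix of the corresponding differences is at most $4l\Lambda_i$. Let $E\subseteq\mathbb R^l$ be the orthogonal complement of its first $\lfloor l/2\rfloor$ eigenvectors. Move these $l$ coordinates to a vertex of $(y+E)\cap[-1,1]^l$.

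At least $\dim E\ge l/2$ of them become $\pm1$. The move has Euclidean length at most $2\sqrt l$, so it changes $\sum_iy_id_i$ by at most
$$2\sqrt l\,\sqrt{4l\Lambda_{\lfloor l/2\rfloor+1}}\le Cl^{1-1/q}.$$
Repeat until all coordinates are signs. Since $q>1$, these changes sum to at most $CM^{1-1/q}$.

Finally, halve the $m_0$ points recursively into $N_0$ groups of size $m=m_0/N_0$. Passing to a half of size $M$ moves the mean by at most $CM^{-1/q}$. Summing over $M=m,2m,4m,\dots$ proves the second property. ∎

## D Proof of Theorem 4.3

**Upper bound.** We show that the bound of Theorem 4.1 on the error is attainable for every $q>1$. That theorem already covers $q>2$, so let $1<q\le2$. We use the blocks of Appendix A and a doubly robust estimator.

Start with $(\rho_1,f_1)=0$. Define
$$e_i=R(y_i)-\rho_i-\langle f_i,\psi(y_i)\rangle,\qquad(\rho_{i+1},f_{i+1})=(\rho_i,f_i)+\frac{e_i\,(1,\psi(y_i))}{1+\|\psi(y_i)\|^2}.$$
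Each update is an orthogonal projection onto a hyperplane containing $(\rho,f^*)$. It reduces the squared distance to that point by at least $e_i^2/5$. The initial squared distance is at most $2$, so $\sum_ie_i^2\le10$ and $\|f^*-f_i\|\le\sqrt2$.

Set $\tilde\rho=N^{-1}\sum_i(\rho_i+W_ie_i)$. By (A2),
$$\mathbb E_i[\rho_i+W_ie_i]=\rho+\langle f^*-f_i,\nu_i(\psi)\rangle .$$
Let $X_i=W_ie_i-\mathbb E_i[W_ie_i]$, and define $\bar q\in[1,2)$ by $1/\bar q=1/q'+1/2$. For martingale differences, $\mathbb E|\sum_iX_i|^{\bar q}\le2\sum_i\mathbb E|X_i|^{\bar q}$ [25]. With Hölder's inequality, this gives
$$\mathbb E\Big|\sum_iX_i\Big|\le4\Big(\sum_i\mathbb E|W_ie_i|^{\bar q}\Big)^{1/\bar q}\le4\Big(\sum_i\mathbb EW_i^{q'}\Big)^{1/q'}\Big(\sum_i\mathbb Ee_i^2\Big)^{1/2}.$$
Using (3), we obtain
$$\mathbb E|\tilde\rho-\rho|\le\sqrt2c_0e^{-(K-1)/\tau}+4\sqrt{10}\,\big(e^{KD_{q'}}/N\big)^{1/q}.$$
Choose $K$ as in Appendix A and optimize over $q$.

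**Lower bound.** Let $0<\kappa_0<\kappa(1)$ and apply Lemma B.1 with $p_0=1$. Append to each letter an independent bit that equals $1$ with probability $e^{-(1-u)/\tau}$ under both distributions. Require all $L$ bits to equal $1$ in $T$. The divergences are unchanged, and the new parameters satisfy $u=1$ and $v>\kappa_0$.

Use the system of Appendix B with $m=1$ and $\sigma=\pm1$. Let $K$ be the least multiple of $L$ with $e^{vK/\tau}\ge2n$. The behavior policy is $b_1$ in both instances, so (A3) holds.

Choose $z_0,z_1$ with different features, and put $w=\min\{c_0/(2C_L),\|\varphi(z_1)-\varphi(z_0)\|\}$. Follow a path from $z_0$ to $z_1$ until the feature distance from $z_0$ first equals $w$. Let $f_0$ be the unit vector along this displacement. On the stopped path, $f_0-f_0(z_0)$ takes every value in $[0,w]$.

Set $\eta=w/(K+1)$. Represent the type $(c_1,c_2)$ by a point of the stopped path where $f_0-f_0(z_0)=\eta(c_1+c_2)$. Then $\Delta\le2w$, so (7) gives (A1). Up to an additive constant, $\sigma f_0\circ\Phi$ is the function $Q$ in (6). Thus (A2) holds, with $\rho=\sigma\eta e^{-K/\tau}$.

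The two instances produce the same data unless the goal set is visited, which has probability at most $ne^{-vK/\tau}\le1/2$. Therefore
$$\mathfrak R^{\rm kn}_n\ge\tfrac12\eta e^{-K/\tau}\ge\frac{n^{-1/v}}{C\log n}\ge n^{-1/\kappa_0}$$
for all large $n$. Both instances are finite, share the same dynamics, and use one stationary behavior policy. This also proves Theorem 4.2 when $p=1$. ∎
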